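# A Short Proof of the Optimal Noise Injection Theorems for Side-Channel Attack Resistance

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Artificial Gaussian noise protects a device against side-channel attacks at a cost in power. Woo *et al.* determined when the leaked mutual information is convex in the noise power and, under that convexity, how to divide a power budget among the leakage points. Their argument imports the I-MMSE relation and a formula for the derivative of the MMSE. We give a self-contained proof for all nonconstant inputs of finite power. Both formulas follow from differentiating the posterior of the noise while the input and noise samples are held fixed. The proof needs no heat equation, integration by parts, series expansion, or stochastic calculus. An exchange argument then describes all optimal allocations of the convex problem. The optimum is unique when the convexity is strict.

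***Index Terms*—**Side-channel attacks, mutual information, MMSE, convexity, noise allocation.

## I. Introduction

A side-channel attacker learns about a secret key by measuring a physical signal, such as the power drawn by a chip. Injected noise degrades the measurement, but a small device can afford only a limited amount. The designer must therefore decide where to spend it.

Woo *et al.* [1] pose this decision as the minimization of a sum of mutual informations. Their main result has two parts. Three equivalent conditions characterize convexity in the noise power [1, Thm. 2], and under these conditions a threshold rule gives an optimal allocation [1, Thm. 3]. For Gaussian inputs the rule has a closed form [1, Thm. 1].

The difficulty lies in the first two derivatives of the mutual information, which [1] takes from [2] and [3]. We derive both in one short calculation. It starts from the device of Han and Song [4] for the first derivative, which is to differentiate with the input and noise samples fixed. Two observations extend this to the second derivative. First, the only complicated term is a function of the observation, so it is orthogonal to the estimation error and drops out. Second, if we estimate the noise instead of the input, every derivative is a polynomial in a Gaussian variable and its conditional moments. One moment bound then justifies the calculation for all inputs.

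The derivative formulas themselves are known, and our contribution is the shorter route. Theorems 1–3 are numbered as in [1], and their proofs use only textbook probability and calculus. Remark 1 explains how a tie at the threshold is treated.

## II. System Model and Background

### A. Side-Channel Model

At leakage point $i\in\{1,\dots,m\}$ the attacker observes
$$Y_i=X_i+N_i+Z_i .$$
The input $X_i$, the artificial noise $N_i\sim\mathcal N(0,\mathsf N_i)$, and the physical noise $Z_i\sim\mathcal N(0,\mathsf Z_i)$ are independent. We assume $\mathsf Z_i>0$ and $\mathsf P_i=\mathbb E[X_i^2]<\infty$. A constant input leaks nothing and needs no noise, so we take every $X_i$ to be nonconstant. Logarithms are natural.

Dropping the index and rescaling gives
$$\widetilde Y=\sqrt\rho\,S+W,\qquad \rho=\frac{\mathsf P}{\mathsf N+\mathsf Z},$$
where $\mathbb E[S^2]=1$ and $W\sim\mathcal N(0,1)$ is independent of $S$. Let $\phi$ be the standard normal density. Then $\widetilde Y$ has density $f(y)=\int\phi(y-\sqrt\rho\,s)\,P_S(ds)$. The mutual information, the minimum mean squared error (MMSE), and the Fisher information are
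$$I(\rho)=I(S;\widetilde Y),\qquad \mathsf{mmse}(\rho)=\mathbb E[\operatorname{Var}(S\mid\widetilde Y)],\qquad \mathcal J(\rho)=\mathbb E\big[((\log f)'(\widetilde Y))^2\big].$$
Primes on $f$ and $\log f$ refer to $y$.

### B. Earlier Proofs

*1) Incremental channel:* The proof in [1] combines the I-MMSE relation [2], the identity between Fisher information and MMSE, Tweedie's formula, and the formula $\mathsf{mmse}'=-\mathbb E[\operatorname{Var}(S\mid\widetilde Y)^2]$. The last is [3, Prop. 9]. It is obtained there from a smoothness theorem, an expansion at zero signal-to-noise ratio (SNR), and an incremental channel that carries the expansion to positive SNR.

*2) Heat flow:* Wibisono and Jog [5, Lemma 3] had already given the second-derivative formula behind condition (C3) below. They deduce it from the identities of de Bruijn [6] and McKean [7]. The standard proofs of these, including Villani's short one [8], use the heat equation and repeated integration by parts, which requires control of boundary terms.

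*3) Stochastic calculus:* The derivative of the MMSE also follows from Itô calculus for the posterior mean, as in stochastic localization [9]. This requires a continuous-time observation process and its filtering equation.

*4) Fixed samples:* Han and Song [4, Sec. 2] prove the I-MMSE relation on a probability space that does not depend on the SNR. Venkat and Weissman [10] differentiate the information density in the same way. These are the arguments closest to ours, and the first identity in Lemma 1 is essentially their calculation. Bounding estimation errors through the moments of the noise is an idea from [3, Prop. 5].

### C. The I-MMSE Relation and Its Derivative

For a candidate input value $s$, the noise that would explain the observation is
$$w=\widetilde Y-\sqrt\rho\,s=W+\sqrt\rho\,(S-s).$$
Define
$$A_k=\int w^k\phi(w)\,P_S(ds),\qquad \mu_k=\frac{A_k}{A_0},\qquad V=\mu_2-\mu_1^2,\qquad e(\rho)=\mathbb E[V].$$
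By Bayes' rule, $\mu_k=\mathbb E[W^k\mid\widetilde Y]$. Hence $V=\operatorname{Var}(W\mid\widetilde Y)=\rho\operatorname{Var}(S\mid\widetilde Y)$. The posterior of $S$ has a positive density with respect to $P_S$, so $V>0$.

Since $\phi'(w)=-w\phi(w)$, the values of $f,f',f''$ at $\widetilde Y$ are $A_0,\,-A_1,\,A_2-A_0$. Together with $\mathbb E[\mu_2]=1$, these facts give the familiar identities
$$e=\rho\,\mathsf{mmse},\qquad \mathcal J=\mathbb E[\mu_1^2]=1-e,\qquad (\log f)''(\widetilde Y)=V-1. \tag{1}$$

**Lemma 1.** *The functions $I$ and $e$ are continuously differentiable on $(0,\infty)$, and*
$$2\rho\,I'(\rho)=e(\rho),\qquad \rho\,e'(\rho)=\mathbb E[V(1-V)]. \tag{2}$$

*Proof:* Let a dot denote $2\rho\,\partial/\partial\rho$ with $S$ and $W$ fixed. Then $\dot w=w-W$, so
$$
\begin{aligned}
\dot A_0&=\int -w\,(w-W)\,\phi(w)\,P_S(ds)=WA_1-A_2,\\
\dot A_1&=\int (1-w^2)(w-W)\,\phi(w)\,P_S(ds)=W(A_2-A_0)+A_1-A_3 .
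\end{aligned}
$$
The quotient rule gives
$$\dot\mu_1=(V-1)W+R,$$
where $R=\mu_1-\mu_3+\mu_1\mu_2$ is a function of $\widetilde Y$. Now differentiate under the expectations in
$$I=\mathbb E[\log\phi(W)-\log A_0],\qquad e=\mathbb E[(W-\mu_1)^2]. \tag{3}$$
Since $\mathbb E[W-\mu_1\mid\widetilde Y]=0$ and $\mathbb E[(W-\mu_1)W\mid\widetilde Y]=V$, we obtain
$$
\begin{aligned}
2\rho\,I'&=\mathbb E[\mu_2-W\mu_1]=\mathbb E[V],\\
2\rho\,e'&=-2\,\mathbb E\big[(W-\mu_1)\big((V-1)W+R\big)\big]=2\,\mathbb E[V(1-V)].
\end{aligned}
$$

It remains to justify the interchanges. A polynomial times $\phi$ is bounded. By dominated convergence, each $A_k$ is therefore continuously differentiable in $\rho$ and may be differentiated under the integral sign.

Let $\xi$ be either of the random variables averaged in (3). It is integrable; for the first, use $-\frac12\int w^2\,P_S(ds)\le\log(\sqrt{2\pi}A_0)\le0$, where the lower bound is Jensen's inequality. Its derivative $\dot\xi$ is a fixed polynomial in $W,\mu_1,\mu_2,\mu_3$ and is continuous in $\rho$. The conditional Jensen inequality gives
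$$\mathbb E|\mu_k|^p\le\mathbb E|W|^{kp}\qquad(p\ge1),$$
so $\sup_\rho\mathbb E[\dot\xi^2]<\infty$ by Hölder's inequality. Thus $\mathbb E[\dot\xi]$ is continuous in $\rho$ by uniform integrability, and Fubini's theorem yields
$$\mathbb E[\xi(b)]-\mathbb E[\xi(a)]=\int_a^b\mathbb E[\dot\xi]\,\frac{d\rho}{2\rho}\qquad(0<a<b).$$
Differentiating in $b$ completes the proof. ∎

The disappearance of $R$ is an instance of the envelope principle: changing an optimal estimator has no first-order effect on its error.

## III. Optimal Artificial Noise

Given a budget $\mathsf N_0>0$, the problem of [1] is
$$\text{minimize }\sum_{i=1}^m F_i(\mathsf N_i)\quad\text{subject to}\quad\sum_{i=1}^m\mathsf N_i\le\mathsf N_0,\quad \mathsf N_i\ge0, \tag{4}$$
with $F_i(\mathsf N_i)=I(X_i;Y_i)$. Write $D_i=-2F_i'$ for the marginal benefit of noise at point $i$, and put $\delta_i=D_i(0)$.

The optimization step is the classical lemma of Gibbs; see [11]. We include its proof. The analogous use of the MMSE to allocate signal power is due to Lozano, Tulino, and Verdú [12].

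**Lemma 2.** *Let $F_1,\dots,F_m$ be any convex, continuously differentiable functions on $[0,\mathsf N_0]$ with $D_i>0$. Then (4) has a minimizer. A feasible allocation is a minimizer if and only if $\sum_i\mathsf N_i=\mathsf N_0$ and, for some $\nu>0$ and all $i$,*
$$\mathsf N_i=0\ \text{ if }\nu>\delta_i,\qquad D_i(\mathsf N_i)=\nu\ \text{ if }\nu\le\delta_i. \tag{5}$$
*If every $F_i$ is strictly convex, the minimizer is unique and has $\mathsf N_i=0$ also when $\nu=\delta_i$.*

*Proof:* Because $D_i$ is nonincreasing, (5) is equivalent to
$$D_i(\mathsf N_i)\le\nu,\quad\text{with equality whenever }\mathsf N_i>0. \tag{6}$$
A minimizer exists by compactness, and it spends the whole budget because $D_i>0$. It satisfies (6) with $\nu=\max_jD_j(\mathsf N_j)$. Otherwise, moving a little noise from a violating index to a maximizing index would lower the objective.

Conversely, suppose that an allocation spends the budget and satisfies (6). A convex function lies above its tangents, so every feasible $(\mathsf M_i)$ satisfies
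$$2\sum_i\big(F_i(\mathsf M_i)-F_i(\mathsf N_i)\big)\ge\sum_iD_i(\mathsf N_i)(\mathsf N_i-\mathsf M_i)\ge\nu\sum_i(\mathsf N_i-\mathsf M_i)\ge0 .$$
Finally, strict convexity gives uniqueness and makes each $D_i$ injective, so $D_i(\mathsf N_i)=\delta_i$ forces $\mathsf N_i=0$. ∎

### A. Gaussian Input Distribution

**Theorem 1.** *If $X_i\sim\mathcal N(0,\mathsf P_i)$ for all $i$, the unique solution of (4) is*
$$
\mathsf N_i^*=\begin{cases}0,&\nu\ge\dfrac1{\mathsf Z_i}-\dfrac1{\mathsf Z_i+\mathsf P_i},\\[2ex]
\dfrac{\sqrt{\mathsf P_i^2+4\mathsf P_i/\nu}-\mathsf P_i}{2}-\mathsf Z_i,&\text{otherwise},\end{cases} \tag{7}
$$
*where $\nu>0$ is such that $\sum_i\mathsf N_i^*=\mathsf N_0$.*

*Proof:* With $t=\mathsf N_i+\mathsf Z_i$, we have $F_i=\frac12\log(1+\mathsf P_i/t)$. Hence
$$D_i=\frac1t-\frac1{t+\mathsf P_i}=\frac{\mathsf P_i}{t(t+\mathsf P_i)}$$
is positive and strictly decreasing. Apply Lemma 2 and solve $t(t+\mathsf P_i)=\mathsf P_i/\nu$. ∎

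For these inputs, the Sibson mutual information of order $\alpha>0$ equals $\frac12\log(1+\alpha\mathsf P_i/t)$ [13]. Replacing $\mathsf P_i$ by $\alpha\mathsf P_i$ in (7) therefore gives [1, Cor. 1].

### B. Arbitrary Input Distribution

**Theorem 2.** *For every nonconstant input of finite power and each $\rho=\mathsf P/(\mathsf N+\mathsf Z)>0$, the following conditions are equivalent:*
$$
\begin{aligned}
&\text{(C1)}\quad \mathsf{mmse}(\rho)+\frac{d}{d\rho}\big(\rho\,\mathsf{mmse}(\rho)\big)\ge0,\\
&\text{(C2)}\quad \frac{d}{d\rho}\big(\rho\,\mathcal J(\rho)\big)\le1,\\
&\text{(C3)}\quad \mathbb E\big[((\log f)''(\widetilde Y))^2\big]\le1 .
\end{aligned}
$$
*The mutual information is convex in $\mathsf N$ on an interval if and only if they hold at all the corresponding values of $\rho$.*

*Proof:* Since $d\rho/d\mathsf N=-\rho^2/\mathsf P$, Lemma 1 gives
$$-2\frac{dI}{d\mathsf N}=\frac{\rho\,e}{\mathsf P},\qquad \frac{d^2I}{d\mathsf N^2}=\frac{(\rho e)'}{2(\mathsf N+\mathsf Z)^2}. \tag{8}$$
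Convexity therefore means $(\rho e)'\ge0$. By (2),
$$(\rho e)'=\mathbb E[2V-V^2]=1-\mathbb E[(V-1)^2]. \tag{9}$$
The three identities in (1) now express this one quantity in three ways:
$$(\rho e)'=\rho\big(\mathsf{mmse}+(\rho\,\mathsf{mmse})'\big)=1-(\rho\mathcal J)'=1-\mathbb E\big[((\log f)''(\widetilde Y))^2\big].$$
Its nonnegativity is (C1), (C2), and (C3), respectively. ∎

**Example 1 (Log-Concave Input).** Suppose that $S$ has a log-concave density. A convolution of log-concave densities is log-concave [14], so (1) gives $0<V\le1$. By (8) and (9), the mutual information is strictly convex in $\mathsf N$. Convexity for this class is due to [5, Thm. 1]. The class contains the Gaussian and exponential examples of [1], so no estimates of the Gaussian tail function are needed.

**Theorem 3.** *Suppose that each input is nonconstant, has finite power, and satisfies the conditions of Theorem 2 for $\mathsf P_i/(\mathsf N_0+\mathsf Z_i)\le\rho\le\mathsf P_i/\mathsf Z_i$. Let $\mathsf{mmse}_i$ be its MMSE function. Then*
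$$\delta_i=\frac{\mathsf P_i}{\mathsf Z_i^2}\,\mathsf{mmse}_i\!\Big(\frac{\mathsf P_i}{\mathsf Z_i}\Big),$$
*and (4) has a solution. A feasible allocation is optimal if and only if $\sum_i\mathsf N_i=\mathsf N_0$ and, for some $\nu>0$ and all $i$,*
$$
\begin{aligned}
\mathsf N_i&=0&&\text{if }\nu>\delta_i,\\
\frac{\mathsf P_i}{(\mathsf N_i+\mathsf Z_i)^2}\,\mathsf{mmse}_i\!\Big(\frac{\mathsf P_i}{\mathsf N_i+\mathsf Z_i}\Big)&=\nu&&\text{if }\nu\le\delta_i .
\end{aligned} \tag{10}
$$
*When $\nu=\delta_i$, the value $\mathsf N_i=0$ solves (10). If every $F_i$ is strictly convex, it is the only such value, and the optimal allocation is unique.*

*Proof:* By Theorem 2, each $F_i$ is convex on $[0,\mathsf N_0]$. By (1) and (8), $D_i=\rho^2\,\mathsf{mmse}_i(\rho)/\mathsf P_i$ with $\rho=\mathsf P_i/(\mathsf N_i+\mathsf Z_i)$. This is continuous and positive, and it is the left side of the second line of (10). Lemma 2 gives the result. ∎

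**Remark 1 (Ties).** The number $\nu$ is the dual variable of [1], where the first case of the rule is written as $\nu\ge\delta_i$. By Theorem 3, every allocation that follows that version and spends the budget is optimal.

At a tie, the proof in [1] checks that $\mathsf N_i=0$ is consistent with the optimality conditions. Theorem 3 shows in addition that this value is forced unless $D_i$ is constant on some interval $[0,a]$. Neither [1] nor this paper excludes such an interval for every input, and (10) is stated so that it holds in either case. No such interval occurs in Example 1 or in Section III-C. Nor does one occur when the MMSE is real analytic on $(0,\infty)$, as it is for finite alphabets [3, Sec. III-B], because $\rho^2\,\mathsf{mmse}(\rho)$ is positive and tends to $0$ with $\rho$.

### C. Low-SNR Regime

In [1], convexity at low SNR is read from a Taylor expansion involving higher moments of the input. Lemma 1 gives an explicit range when $\mathbb E[S]=0$ and $\kappa=\mathbb E[S^4]<\infty$.

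Since $V\le\rho\,\mathbb E[S^2\mid\widetilde Y]$, we have $\mathbb E[V^2]\le\kappa\rho^2$. By (1) and (2),
$$\mathsf{mmse}'=(e/\rho)'=-\mathbb E[V^2]/\rho^2\ge-\kappa .$$
As $\rho\to0$, dominated convergence in Bayes' rule gives $\operatorname{Var}(S\mid\widetilde Y)\to1$ for fixed $S$ and $W$. Fatou's lemma then gives $\liminf_{\rho\to0}\mathsf{mmse}(\rho)\ge1$. Hence $\mathsf{mmse}(\rho)\ge1-\kappa\rho$, and (9) yields
$$(\rho e)'=2e-\mathbb E[V^2]\ge\rho\,(2-3\kappa\rho).$$
The mutual information is therefore strictly convex in $\mathsf N\ge0$ whenever $\mathsf P/\mathsf Z<2/(3\kappa)$.

## IV. Conclusion

The three convexity conditions of [1] all say that $\rho\,\mathbb E[\operatorname{Var}(W\mid\widetilde Y)]$ is nondecreasing in $\rho$. Up to the factor $1/\mathsf P$, this quantity is the marginal benefit of noise, and an optimal allocation equalizes that benefit over the points that receive noise. Both facts follow from Bayes' rule, the quotient rule, the orthogonality of the estimation error, and an exchange argument.
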